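# Global Guarantees for Successive Projection on Lifted Systems of Quadratic Equations/Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive projection (SP) solves a nonlinear system by projecting onto one constraint at a time. For nonconvex constraints its general theory is local. We give global guarantees for every quadratic system whose semidefinite relaxation is feasible, once constraints that are vacuous or define a subspace have been removed.

The unknown vector is replaced by $r$ square matrices, which enter the constraints with weights $1/r,2/r,\dots,1$ and start from a common nonsingular value. Ordinary nearest-point projections, taken in any order, then have mean squared step length $O(T^{-1/2}\log T)$ over the first $T\le r/200$ steps. With a continuum of weights the bound holds for all $T$. If the solution set of the relaxation is also bounded, the standard selection rules bring all but a vanishing expected fraction of the iterates close to that set. With equal weights, which is the Burer–Monteiro lifting, SP can cycle forever.

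We also give a faster variant in which the unknown is a curve and a constraint is enforced by dilating the curve's parameter. This step is not a nearest-point projection, but it decreases a Hilbert-space distance to a solution. Its discretization terminates finitely at any prescribed positive tolerance for distance and magnitude constraints. In graph realization, each single-constraint step moves only the two endpoints of one edge.

## 1 Introduction

Many nonlinear systems in engineering and science are quadratic. The graph realization problem (GRP) asks for points with prescribed pairwise distances. Phase retrieval asks for a vector with prescribed measurement magnitudes. Source localization asks for a common point of spheres. In each case one constraint is easy to satisfy, which suggests satisfying the constraints one after another. For the GRP, this means picking an edge and moving its endpoints until its length is correct [2].

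Zeng and Ye [1] studied this SP scheme with cyclic, random, permuted, greedy and mean selection rules. They derived linear rates near a solution at which the Jacobian has full rank. Their analysis does not say how to reach such a neighborhood.

No efficient method can be expected to do so for every instance, because the GRP is NP-hard [3]. The natural benchmark is the semidefinite relaxation, which is exact for universally rigid frameworks [4] and for phase retrieval from sufficiently many Gaussian measurements [5]. This paper shows that SP reaches that benchmark after a change of unknowns.

### 1.1 Prior Work

For intersecting convex sets, SP converges globally because each step brings the iterate closer to every solution [6]. For nonconvex sets, the general results require a start near the intersection [1, 7, 8, 9]. Global results concern special models, such as phase retrieval with a fresh random measurement at every step [10].

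Burer and Monteiro [11] replace the unknown vector by a matrix. For classes of smooth semidefinite programs this removes spurious local minima [12], and coordinate methods have global guarantees for diagonal constraints [13, 14]. These arguments rely on the descent of an objective function, which SP does not provide. Appendix A shows that this lifting is insufficient for SP.

One can instead work on the Gram matrix, using Bregman projections for the von Neumann entropy [15, 16] or sketched matrix exponentials [17]. The problem is then convex, but correcting one edge in general moves every point. Our second method satisfies the same relative-entropy bound as entropic projections while moving only two points.

Several ideas below come from elsewhere.

- The paper [18] repairs Oja's online eigenvector algorithm by drawing its real step size at random, for inputs fixed in advance. This suggested our spread of weights. Our setting differs in that the weights are deterministic, the steps are exact projections, and the multipliers depend on the iterate.
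- Our dilation step was obtained from the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [19]. The Mellin transform turns dilations into their complex matrix powers. The use of complex analysis to control an ordered matrix product also follows them.
- The quadratic functional in Section 5.4 is the one in Kosaki's variational formula for relative entropy [20].
- The mechanism in Appendix A, an elliptic product of three positive definite matrices, is used against Oja's algorithm in [21].

The proofs in Section 5 do not depend on these papers.

### 1.2 Summary of Contributions

Assume that the relaxation is feasible and that the nondegeneracy condition (N) of Section 2 holds.

- **Unmodified SP has a global guarantee on a weighted lifting.** From any nonsingular start shared by all weights, and in any order, the first $T$ squared step lengths sum to $O(\sqrt T\log T)$. At least $200T$ weights, or a continuum, are required. The resulting convergence is in the time-averaged sense (Theorem 4.1 and Corollary 4.2).
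- **A dilation step restores the monotonicity of the convex theory.** The squared violations of the selected constraints are summable. The whole sequence approaches the solution set of the relaxation under greedy or random selection, and under cyclic or permuted selection with under-relaxation (Theorem 4.3).
- **A finite-dimensional version terminates.** For distance and magnitude constraints, the number of corrections needed to reach relative accuracy $\varepsilon$ is independent of the order and of the number of constraints (Theorem 4.4).

These methods solve the relaxation, and hence the original system when the relaxation is exact (Appendix B). We do not claim better running times than general semidefinite solvers.

### 1.3 Paper Organization and Notations

Section 2 formulates the problem, Section 3 describes the methods, Section 4 states the results and Section 5 proves them. The appendices contain the counterexample and the applications.

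The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $(\cdot)^{\mathrm H}$ is the conjugate transpose. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$. For a matrix-valued function, $\|\cdot\|$ is the $L^2$ norm built on the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the associated real inner product.

## 2 Problem Formulation

Let $A_1,\dots,A_m$ be Hermitian $n\times n$ matrices, scaled so that $\|A_i\|_2=1$, and let $b_i\in\mathbb R$. Each constraint on $x\in\mathbb K^n$ has one of the forms
$$x^{\mathrm H}A_ix=b_i\qquad\text{or}\qquad x^{\mathrm H}A_ix\le b_i. \tag{1}$$
Linear terms are included by adding a variable $x_0$ with $|x_0|^2=1$. We assume throughout:

**(N)** If $A_i\succeq0$ then $b_i>0$, and if $A_i\preceq0$ then $b_i<0$.

A constraint that fails (N) is impossible, vacuous, or equivalent to $A_ix=0$. In the last case it can be removed by restricting to a subspace.

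For $G\succeq0$, define the violation $v_i(G)$ to be $|\operatorname{tr}(A_iG)-b_i|$ for an equation and $\max\{\operatorname{tr}(A_iG)-b_i,0\}$ for an inequality. Put $v=\max_i v_i$. The solution set of the semidefinite relaxation is
$$\mathcal F=\{G\succeq0: v(G)=0\}.$$
It contains $xx^{\mathrm H}$ for every solution $x$ of (1).

In the GRP with $N$ vertices, an edge $(j,l)$ of length $\ell_{jl}>0$ gives the equation with
$$A=\tfrac12(e_j-e_l)(e_j-e_l)^\top,\qquad b=\tfrac12\ell_{jl}^2. \tag{2}$$
Here $A$ is an orthogonal projector, and $\mathcal F$ consists of the Gram matrices of realizations in arbitrary dimension.

## 3 Successive Projection Methods

### 3.1 Projection on a Weighted Lifting

Let $\nu_r$ be the uniform probability measure on $\{1/r,2/r,\dots,1\}$, and let $\nu_\infty$ be Lebesgue measure on $[0,1]$. The new unknown is $X\in L^2(\nu_r;\mathbb K^{n\times n})$, which for finite $r$ is a list of $r$ matrices. Define
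$$G(X)=\int w\,X(w)X(w)^{\mathrm H}\,d\nu_r(w),\qquad \mathcal S_i=\{X:v_i(G(X))=0\}. \tag{3}$$
Let $\Pi_i$ be the nearest-point projection onto $\mathcal S_i$, and let $d_i(X)$ be the distance from $X$ to $\mathcal S_i$. The weight $w$ appears in the constraints but not in the norm.

**Algorithm 1.** Start from a constant function $X^0(w)\equiv X^0$, where $X^0$ is a nonsingular matrix. At step $k$, choose a probability vector $p_k$ and set
$$X^{k+1}=\sum_i p_{k,i}\,\Pi_i(X^k).$$

When $p_k$ is concentrated on one index $i_k$, this is the SP iteration of [1]. Lemma 5.1 shows that each projection is unique and requires solving one monotone scalar equation. For an edge (2), it changes only rows $j$ and $l$.

Write $G^k=G(X^k)$. We consider the following selection rules, each with two constants $M$ and $\kappa$.

- **Greedy:** $i_k$ maximizes $v_i(G^k)$. Put $M=\kappa=1$.
- **Random:** the $i_k$ are independent, with fixed probabilities $\pi_i>0$. Put $M=1$ and $\kappa=1/\min_i\pi_i$.
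- **Almost cyclic:** every $M$ consecutive steps use every index. Put $\kappa=M^2$. This includes cyclic order ($M=m$) and permuted sweeps ($M=2m-1$).
- **Mean:** $p_{k,i}=1/m$. Put $M=1$ and $\kappa=m$.

### 3.2 Enforcing a Constraint by Dilation

Let $\mathcal C$ be the convex set of bounded measurable curves $X:(0,\infty)\to\mathbb K^{n\times n}$ such that $X(t)=I+O(t)$ as $t\to0$ and $X(t)=O(1/t)$ as $t\to\infty$. For these curves we use Lebesgue measure and put
$$G(X)=\int_0^\infty X(t)X(t)^{\mathrm H}\,dt\succ0 .$$
For a Hermitian matrix with spectral decomposition $H=\sum_\alpha\alpha P_\alpha$, define
$$(\mathcal D_HX)(t)=\sum_\alpha P_\alpha X(e^{-\alpha}t).$$
This operator preserves $\mathcal C$. A change of variable gives
$$\operatorname{tr}\big(A\,G(\mathcal D_{\lambda A}X)\big)=\operatorname{tr}\big(Ae^{\lambda A}G(X)\big).$$
The right side is strictly increasing in $\lambda$. Its range is $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$ according as $A$ is indefinite, positive semidefinite or negative semidefinite. By (N), the following iteration is well defined.

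**Algorithm 2.** Fix $\omega\in(0,1]$ and any $G^0\succ0$. Start from $X^0(t)=G^0(tI+G^0)^{-1}$, for which $G(X^0)=G^0$. At step $k$:

1. Choose $i=i_k$.
2. If $v_i(G^k)=0$, put $\lambda_k=0$. Otherwise solve $\operatorname{tr}(A_ie^{\lambda_kA_i}G^k)=b_i$.
3. Set $X^{k+1}=(1-\omega)X^k+\omega\,\mathcal D_{\lambda_kA_i}X^k$.

In the GRP, vertex $j$ is the curve $x_j(t)$ given by row $j$ of $X(t)$. Suppose an edge has current length $L=\|x_j-x_l\|$ and prescribed length $\ell$. The usual projection multiplies $x_j-x_l$ by $\ell/L$. Algorithm 2 with $\omega=1$ replaces it by
$$t\mapsto(x_j-x_l)(tL^2/\ell^2).$$
Both steps keep the midpoint fixed and give the edge its correct length.

### 3.3 A Finite-Dimensional Version

Suppose that $A_i=\pm P_i$ for orthogonal projectors $P_i$, and scale the unknown so that $\beta_i=|b_i|\ge1$. Each constraint then says that $\beta_i$ is a lower bound, an upper bound, or both, for $\operatorname{tr}(P_iG)$.

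Given $\varepsilon\in(0,1)$ and $\tau\ge1$, put
$$h=\varepsilon/4,\qquad s=\lceil h^{-1}\log(n\tau/h^2)\rceil,\qquad t_j=(h/n)e^{jh}\quad(0\le j\le s).$$
The state consists of matrices $Z_1,\dots,Z_s$. We fix $Z_0=I$ and $Z_{s+1}=0$, and define
$$G=t_0I+\sum_{j=1}^s(t_j-t_{j-1})Z_jZ_j^{\mathrm H}.$$

**Algorithm 3.** Start from $Z_1=\dots=Z_s=0$. While possible, perform any one of the following shifts, simultaneously for $j=1,\dots,s$.

- If $\beta_i$ is a lower bound and $\operatorname{tr}(P_iG)<(1-\varepsilon)\beta_i$, set $Z_j\leftarrow(I-P_i)Z_j+P_iZ_{j-1}$.
- If $\beta_i$ is an upper bound and $\operatorname{tr}(P_iG)>(1+\varepsilon)\beta_i$, set $Z_j\leftarrow(I-P_i)Z_j+P_iZ_{j+1}$.

## 4 Main Results

Condition (N) is assumed in all statements.

**Theorem 4.1 (Global bound for nearest-point projections).** *Suppose that $\mathcal F$ contains a matrix of trace at most $\tau$. Let $T\ge1$, and let $r\ge200T$ or $r=\infty$. Let $\sigma>0$ be the smallest singular value of $X^0$. For every choice of the vectors $p_k$, including choices that depend on the iterates, Algorithm 1 satisfies*
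$$\sum_{k=0}^{T-1}\sum_i p_{k,i}\,d_i(X^k)^2\le B_T:=\|X^0\|_{\mathrm F}^2+20\,\tau\sqrt T\,\log\!\big(240\,T(1+\tau/\sigma^2)\big).$$

When one projection is used per step, the left side is $\sum_{k<T}\|X^{k+1}-X^k\|^2$. For $X^0=\sqrt{\tau/n}\,I$ we have $B_T=O(\tau\sqrt T\log(2nT))$. The bound involves neither $m$ nor any condition number of the system.

To express this in terms of violations, define the normalized violation
$$\eta(G)=\sqrt{\operatorname{tr}G+v(G)}-\sqrt{\operatorname{tr}G}.$$

**Corollary 4.2 (Selection rules).** *Under the assumptions of Theorem 4.1, with $T\ge M$, each rule of Section 3.1 satisfies*
$$\mathbb E\sum_{k=0}^{T-M}\eta(G^k)^2\le\kappa B_T .$$
*If moreover $r=\infty$ and $\mathcal F$ is bounded, then for every $\varepsilon>0$ the expected fraction of indices $k<T$ with $\operatorname{dist}(G^k,\mathcal F)>\varepsilon$ tends to zero.*

For Algorithm 2, fix $G^*\in\mathcal F$ and define
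$$X^*(t)=G^*(tI+G^*)^{-1},\qquad \|Z\|_*^2=\int_0^\infty\operatorname{tr}\big(Z(t)(I+G^*/t)Z(t)^{\mathrm H}\big)\,dt .$$
Since $\int X^*X^{*\mathrm H}dt=G^*$, the curve $X^*$ satisfies every lifted constraint. Also define
$$\delta_i(G)=\max_\lambda\big\{\lambda b_i-\operatorname{tr}\big((e^{\lambda A_i}-I)G\big)\big\},$$
where $\lambda$ ranges over $\mathbb R$ for an equation and over $(-\infty,0]$ for an inequality. Finally, put
$$D=\operatorname{tr}(G^*\log G^*-G^*\log G^0-G^*+G^0),\qquad\Theta=\big(\sqrt{\operatorname{tr}G^*}+\sqrt D\big)^2 .$$
If $G^0=(\tau/n)I$ and $\operatorname{tr}G^*\le\tau$, then $D\le\tau\log(en)$.

**Theorem 4.3 (Monotonicity and convergence of dilations).** *Let $G^*\in\mathcal F$. For every order, Algorithm 2 satisfies $\|X^0-X^*\|_*^2=D$ and*
$$\|X^{k+1}-X^*\|_*^2\le\|X^k-X^*\|_*^2-\omega\,\delta_{i_k}(G^k)-\frac{1-\omega}{\omega}\|X^{k+1}-X^k\|_*^2, \tag{4}$$
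*with equality when constraint $i_k$ is an equation. Consequently*
$$\operatorname{tr}G^k\le\Theta,\qquad\sum_{k\ge0}\delta_{i_k}(G^k)\le\frac D\omega,\qquad\sum_{k\ge0}v_{i_k}(G^k)^2\le\frac{4\Theta D}{\omega}. \tag{5}$$
*Moreover, $\operatorname{dist}(G^k,\mathcal F)\to0$ under the greedy rule, almost surely under the random rule, and under every almost cyclic rule if $\omega<1$.*

When $\mathcal F$ is a single point, $G^k$ converges to it. Otherwise we claim only convergence to the set.

**Theorem 4.4 (Finite termination).** *In the setting of Section 3.3, suppose that $\mathcal F$ contains a matrix of trace at most $\tau$. In any order, Algorithm 3 stops after at most*
$$8\varepsilon^{-2}\big(1+\tau\log(1+4n\tau/\varepsilon)\big)$$
*shifts. Every constraint then holds with relative error at most $\varepsilon$.*

For the GRP, Algorithm 3 maintains $N$ points in $\mathbb R^{N(s+1)}$. Testing or correcting an edge involves only its endpoints and takes $O(Ns)$ arithmetic operations.

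## 5 Proofs of Convergence

The proof of Theorem 4.1 has two parts. An energy inequality bounds the squared steps by the largest eigenvalue of the accumulated multiplier matrix. That matrix is the derivative at $w=0$ of the product of the projection steps, and a lemma on analytic functions bounds this derivative by the energy.

### 5.1 The Projection and the Energy Inequality

The multiplier characterization below is the standard one for a single quadratic constraint [22].

**Lemma 5.1.** *Let $X$ be continuous on $[0,1]$ with $X(1)$ nonsingular. Then $\Pi_i(X)$ exists, is unique, and has the form*
$$\Pi_i(X)(w)=(I-\lambda wA_i)^{-1}X(w),\qquad I-\lambda A_i\succ0 .$$
*For every $G^*\in\mathcal F$,*
$$\|\Pi_i(X)\|^2+d_i(X)^2\le\|X\|^2+2\lambda\operatorname{tr}(A_iG^*). \tag{6}$$

*Proof.* If $X\in\mathcal S_i$, take $\lambda=0$. Otherwise drop the index and write $A=\sum\alpha P_\alpha$ and $q(Z)=\operatorname{tr}(AG(Z))$. On the open interval $J=\{\lambda:I-\lambda A\succ0\}$, let $X_\lambda=(I-\lambda wA)^{-1}X$. Then
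$$q(X_\lambda)=\sum_\alpha\int\frac{\alpha w}{(1-\lambda\alpha w)^2}\,\|P_\alpha X(w)\|_{\mathrm F}^2\,d\nu_r(w)$$
is continuous and strictly increasing in $\lambda$.

If $A$ has a positive eigenvalue, this function tends to $+\infty$ at the right end of $J$. Indeed, $P_\alpha X(1)\ne0$, and $\nu_r$ has an atom or a positive density at $1$. If $A$ has no positive eigenvalue, the right end of $J$ is $+\infty$ and the limit is $0$. The left end is symmetric. By (N), exactly one $\lambda\in J$ satisfies $q(X_\lambda)=b$. For a violated inequality this $\lambda$ is negative.

The quadratic function
$$\mathcal L(Z)=\|Z-X\|^2-\lambda(q(Z)-b)$$
is strictly convex, because $I-\lambda wA$ is uniformly positive definite for $w\in[0,1]$. Its gradient vanishes at $X_\lambda$. Hence every $Z\in\mathcal S_i$ satisfies
$$\|Z-X\|^2\ge\mathcal L(Z)\ge\mathcal L(X_\lambda)=\|X_\lambda-X\|^2,$$
with equality throughout only for $Z=X_\lambda$.

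Expanding the squared norm of $X=X_\lambda-\lambda wAX_\lambda$ gives
$$\|X\|^2=\|X_\lambda\|^2-2\lambda b+\|X-X_\lambda\|^2 .$$
Finally, $\lambda b\le\lambda\operatorname{tr}(AG^*)$ for both types of constraint. This proves (6). $\square$

### 5.2 A Lemma on Analytic Functions

**Lemma 5.2.** *Let $T\ge1$, and let $r\ge200T$ or $r=\infty$. Let $f$ be holomorphic near the closed half-disc $\Omega=\{|z|\le1/2,\ \operatorname{Re}z\ge0\}$, with*
$$f(0)=1,\qquad|f(z)|\le(1-\operatorname{Re}z)^{-T}\quad\text{on }\Omega .$$
*Put $Q=\int_{[0,1/2]}|f|^2\,d\nu_r$. Then*
$$\operatorname{Re}f'(0)\le8\sqrt T\,\log\!\big(320\,T\max\{1,\sqrt Q\}\big).$$

The growth hypothesis alone gives only $\operatorname{Re}f'(0)\le T$.

*Proof.* Write $z=x+iy$ and define
$$\tilde f(z)=f(z)e^{-64Tz^4},\qquad g(z)=z\tilde f(z),\qquad K=\max\Big\{1,\max_{[0,1/2]}|g|\Big\}.$$
Then $\tilde f(0)=1$, $\tilde f'(0)=f'(0)$, and $|\tilde f|\le1$ on the imaginary diameter of $\Omega$.

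*Step 1: a bound off the real axis.* We claim that
$$|g(z)|\le Ke^{64Tx|y|}\quad\text{on }\Omega. \tag{7}$$
On the upper quarter-disc, $\log|g|-64Txy$ is subharmonic. It is at most $\log K$ on the two straight sides. On the arc $z=e^{i\varphi}/2$ we have $\cos4\varphi\ge1-2\sin2\varphi$, so
$$\log|g|\le T\log2-4T\cos4\varphi\le8T\sin2\varphi=64Txy .$$
The maximum principle gives (7) on this quarter-disc, and the lower one is treated in the same way.

For $0<\rho\le1/2$, apply (7) on $|z|=\rho$ and then apply the maximum principle to $\tilde f$. This gives
$$|\tilde f(z)|\le M_\rho:=K\rho^{-1}e^{32T\rho^2}\qquad(|z|\le\rho,\ x\ge0). \tag{8}$$

*Step 2: a bound on $K$.* On $[1/3,1/2]$ we have $|g|\le2^Te^{-64T/81}<1$. So if $K>1$, then $|g(x_0)|=K$ for some $x_0\in(0,1/3)$.

Take $\rho=1/(32T)$, for which $M_\rho<2K/\rho$. If $x_0\le\rho/2$, then (8) would give $|g(x_0)|<K$. Hence $x_0>\rho/2$, and the disc $|z-x_0|\le\rho/2$ lies in $\Omega$. On this disc, (7) gives $|g|\le e^{1/2}K<2K$. By the Schwarz lemma,
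$$|g(z)-g(x_0)|\le6K|z-x_0|/\rho .$$
Thus $|f(x)|\ge2|g(x)|\ge K$ for real $x$ with $|x-x_0|\le\rho/12$.

This interval has length $1/(192T)$. For finite $r$ it contains at least $\lfloor r/(192T)\rfloor\ge r/(384T)$ of the weights. In all cases its $\nu_r$-measure is at least $1/(384T)$, so $K^2\le384TQ$. Including the case $K=1$, we obtain
$$K\le20\sqrt T\max\{1,\sqrt Q\}. \tag{9}$$

*Step 3: the derivative.* Now take $\rho=(32T)^{-1/2}$. On the right half-disc of radius $\rho$, the harmonic measure of the semicircle is $\frac4\pi\operatorname{Re}\arctan(z/\rho)$. By (8) and the two-constants theorem,
$$\log|\tilde f(x)|\le\frac4\pi\arctan(x/\rho)\,\log M_\rho\qquad(0<x<\rho).$$
Divide by $x$ and let $x\to0$. Then
$$\operatorname{Re}f'(0)\le\frac{4}{\pi}\sqrt{32T}\,\log\big(eK\sqrt{32T}\big)\le8\sqrt T\log(16K\sqrt T).$$
Substituting (9) completes the proof. $\square$

### 5.3 Proofs of Theorem 4.1 and Corollary 4.2

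*Proof of Theorem 4.1.* By induction and Lemma 5.1, $X^k(w)=F_k(w)X^0$, where $F_0=I$ and
$$F_{k+1}(z)=\Big(\sum_ip_{k,i}(I-\lambda_{k,i}zA_i)^{-1}\Big)F_k(z).$$
The factor in parentheses is positive definite for $z\in[0,1]$. Each iterate is therefore continuous and nonsingular on $[0,1]$, and the induction continues.

Fix the multipliers that occur in the run and regard $z$ as a complex variable. Every eigenvalue $\mu$ of $\lambda_{k,i}A_i$ is less than $1$. For $z\in\Omega$ this gives
$$|1-\mu z|\ge1-\mu\operatorname{Re}z\ge1-\operatorname{Re}z .$$
Hence $F_T$ is holomorphic near $\Omega$ and $\|F_T(z)\|_2\le(1-\operatorname{Re}z)^{-T}$ there. Moreover,
$$F_T(0)=I,\qquad F_T'(0)=H:=\sum_{k<T}\sum_ip_{k,i}\lambda_{k,i}A_i .$$

Let $S$ be the sum to be bounded, let $E=\|X^T\|^2$, and choose $G^*\in\mathcal F$ with $\operatorname{tr}G^*\le\tau$. Average (6) with the weights $p_{k,i}$, use convexity of the squared norm, and sum over $k$. This yields
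$$E+S\le\|X^0\|_{\mathrm F}^2+2\operatorname{tr}(HG^*). \tag{10}$$
If $\tau=0$ we are done, so assume $\tau>0$.

Let $\xi$ be a unit eigenvector for the largest eigenvalue of $H$, and apply Lemma 5.2 to $f(z)=\xi^{\mathrm H}F_T(z)\xi$. Since $F_T(w)=X^T(w)(X^0)^{-1}$, we have $Q\le E/\sigma^2$. With $\gamma=8\tau\sqrt T$, the lemma gives
$$2\operatorname{tr}(HG^*)\le\gamma\log\big(320^2T^2\max\{1,E/\sigma^2\}\big).$$
Because $\log(E/\gamma)\le E/\gamma$,
$$\gamma\log\max\{1,E/\sigma^2\}\le E+\gamma\log\max\{1,\gamma/\sigma^2\}.$$
The term $E$ cancels in (10), leaving
$$S\le\|X^0\|_{\mathrm F}^2+8\tau\sqrt T\log\big(8\cdot320^2\,T^{5/2}(1+\tau/\sigma^2)\big).$$
Since $8\cdot320^2\le240^{5/2}$, the right side is at most $B_T$. $\square$

*Proof of Corollary 4.2.* Put $\Delta=\Pi_i(X)-X$. The projection changes $\operatorname{tr}(A_iG(X))$ by
$$2\langle\Delta,wA_iX\rangle+\langle\Delta,wA_i\Delta\rangle .$$
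Also $\|wA_iX\|^2\le\operatorname{tr}G(X)$. Therefore
$$v_i(G(X))\le2d_i(X)\sqrt{\operatorname{tr}G(X)}+d_i(X)^2 .$$
It follows that $\eta(G(X))\le d_i(X)$ whenever $i$ is a most violated index.

The greedy and mean bounds now follow from Theorem 4.1. The random bound follows after conditioning on $X^k$. Under an almost cyclic rule, each $\mathcal S_i$ contains one of $X^{k+1},\dots,X^{k+M}$, so
$$\max_id_i(X^k)^2\le M\sum_{j=k}^{k+M-1}\|X^{j+1}-X^j\|^2 .$$
Summing over $k$ gives the bound with $\kappa=M^2$.

Now let $\mathcal F$ be bounded. The function $v$ is continuous and convex on the semidefinite cone, and its zero set is nonempty and bounded. Hence $v(G)\ge c\operatorname{tr}G-C$ for some $c,C>0$. Since $v=2\eta\sqrt{\operatorname{tr}G}+\eta^2$, the set $\{\eta\le1\}$ is compact. Thus $\eta$ has a positive lower bound on $\{\operatorname{dist}(G,\mathcal F)\ge\varepsilon\}$. The last claim follows from $B_T/T\to0$. $\square$

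### 5.4 Proof of Theorem 4.3

Put $Y=(G^*)^{1/2}$ and $|Z|_t^2=\operatorname{tr}(Z(I+G^*/t)Z^{\mathrm H})$. Completing the square gives, for every matrix $Z$,
$$|Z-X^*(t)|_t^2=\|Z\|_{\mathrm F}^2+\frac1t\|(I-Z)Y\|_{\mathrm F}^2-\operatorname{tr}\big(G^*(tI+G^*)^{-1}\big). \tag{11}$$
For $X\in\mathcal C$, we have $(X-X^*)Y=O(t)$ near $0$ and $X-X^*=O(1/t)$ near $\infty$. Hence $\|X-X^*\|_*$ is finite, even when $G^*$ is singular.

**Lemma 5.3 (Dilation identity).** *For $X\in\mathcal C$ and Hermitian $H$,*
$$\|\mathcal D_HX-X^*\|_*^2=\|X-X^*\|_*^2+\operatorname{tr}\big((e^H-I)G(X)\big)-\operatorname{tr}(HG^*).$$

*Proof.* Write $H=\sum\alpha P_\alpha$. Apply (11) to both curves, subtract, and integrate over $(0,U)$. The last term of (11) cancels. As $U\to\infty$, the first term contributes
$$\sum_\alpha(e^\alpha-1)\|P_\alpha X\|^2=\operatorname{tr}\big((e^H-I)G(X)\big).$$
For the second term, let $y_\alpha(t)=\|P_\alpha(I-X(t))Y\|_{\mathrm F}^2$. This function is $O(t^2)$ near $0$ and tends to $\operatorname{tr}(P_\alpha G^*)$ at infinity. The dilation replaces it by $y_\alpha(e^{-\alpha}t)$, and
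$$\int_0^U\big(y_\alpha(e^{-\alpha}t)-y_\alpha(t)\big)\frac{dt}t=\int_U^{e^{-\alpha}U}y_\alpha(t)\frac{dt}t\longrightarrow-\alpha\operatorname{tr}(P_\alpha G^*).$$
Summing over $\alpha$ proves the identity. $\square$

*Proof of Theorem 4.3.* For $Z=X^0(t)$, the right side of (11) is
$$\operatorname{tr}\big((G^0)^2(tI+G^0)^{-2}\big)+\operatorname{tr}\big(tG^*(tI+G^0)^{-2}\big)-\operatorname{tr}\big(G^*(tI+G^*)^{-1}\big).$$
Its integral over $(0,U)$ equals
$$\operatorname{tr}G^0+\operatorname{tr}\big(G^*((\log U-1)I-\log G^0)\big)-\operatorname{tr}(G^*\log U-G^*\log G^*)+o(1),$$
which tends to $D$.

The function maximized in the definition of $\delta_{i_k}(G^k)$ is concave, and $\lambda_k$ is its maximizer. Also $\lambda_k\operatorname{tr}(A_{i_k}G^*)\ge\lambda_kb_{i_k}$, with equality for an equation. Lemma 5.3 therefore gives (4) for $\omega=1$. The general case follows from the identity
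$$\|(1-\omega)a+\omega b\|_*^2=(1-\omega)\|a\|_*^2+\omega\|b\|_*^2-\omega(1-\omega)\|a-b\|_*^2 .$$

Since $\delta_i\ge0$, summing (4) proves the second bound in (5). The first follows from
$$\sqrt{\operatorname{tr}G^k}=\|X^k\|\le\|X^*\|+\|X^k-X^*\|_*\le\sqrt\Theta .$$
For the third, note that $e^{\lambda A_i}-I\preceq\lambda A_i+\lambda^2I$ when $|\lambda|\le1$. Moreover $v_i(G^k)\le\operatorname{tr}G^k+\operatorname{tr}G^*\le2\Theta$. Choose $|\lambda|=v_i(G^k)/(2\Theta)$, with the sign of $b_i-\operatorname{tr}(A_iG^k)$. This choice is admissible and gives
$$\delta_i(G^k)\ge v_i(G^k)^2/(4\Theta).$$

Since $(G^k)$ is bounded, it remains to show that $v(G^k)\to0$.

- Under the greedy rule, this is immediate from (5).
- Under the random rule, (5) gives $\mathbb E\sum_k\sum_i\pi_iv_i(G^k)^2<\infty$, so it holds almost surely.
- If $\omega<1$, then (4) gives $\|X^{k+1}-X^k\|\to0$, and hence $G^{k+1}-G^k\to0$. An almost cyclic rule selects every index within $M$ steps, and $v_{i_k}(G^k)\to0$. So every $v_i(G^k)$ tends to zero. $\square$

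### 5.5 Proof of Theorem 4.4

Choose $G^*\in\mathcal F$ with $\operatorname{tr}G^*\le\tau$. Identify the state with the curve $X\in\mathcal C$ equal to $I$ on $(0,t_0]$, to $Z_j$ on $(t_{j-1},t_j]$, and to $0$ beyond $t_s$. Then $G(X)=G$. Put $V=\|X-X^*\|_*^2$. By (11), its initial value is at most
$$nt_0+\operatorname{tr}\big(G^*\log(I+G^*/t_0)\big)\le1+\tau\log(1+4n\tau/\varepsilon).$$
We show that each shift decreases $V$ by at least $\varepsilon^2/8$. For the selected constraint, write $P=P_i$, $\beta=\beta_i$, $p=\operatorname{tr}(PG)$ and $p^*=\operatorname{tr}(PG^*)$. We use the splitting $|Z|_t^2=|PZ|_t^2+|(I-P)Z|_t^2$.

*A violated lower bound.* The shift applies $\mathcal D_{hP}$ and then resets the $P$-component to $0$ on $(t_s,e^ht_s]$. Since $t_s\ge\tau/h$, the reset increases $V$ by at most
$$\int_{t_s}^{e^ht_s}|PX^*(t)|_t^2\,dt\le\int_{t_s}^{e^ht_s}\frac{\tau p^*}{t^2}\,dt\le h^2p^* .$$
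Here $p^*\ge\beta$ and $p<(1-\varepsilon)\beta$. By Lemma 5.3, the net decrease is at least
$$(h-h^2)p^*-(e^h-1)p\ge h\beta\big(1-h-(1+h)(1-\varepsilon)\big)\ge h(\varepsilon-2h).$$

*A violated upper bound.* The shift applies $\mathcal D_{-hP}$ and then resets the $P$-component to $P$ on $(e^{-h}t_0,t_0]$. Since
$$|P(I-X^*(t))|_t^2=\operatorname{tr}\big(Pt(tI+G^*)^{-1}\big)\le n,$$
the reset increases $V$ by at most $nht_0=h^2$. Here $p^*\le\beta$, $p>(1+\varepsilon)\beta$ and $\beta\ge1$. The net decrease is at least
$$(1-e^{-h})p-hp^*-h^2\ge h\beta\big((1-h/2)(1+\varepsilon)-1-h\big)\ge h(\varepsilon-2h).$$

In both cases $h(\varepsilon-2h)=\varepsilon^2/8$. Since $V\ge0$, the bound on the number of shifts follows. The stopping condition is exactly the stated accuracy. $\square$

## Appendix A. Equal Weights Can Fail

Let $c_1=(2,1)^\top$ and $c_2=(2,-1)^\top$. The system
$$(c_1^\top x)^2\ge4752,\qquad(c_2^\top x)^2\ge21888,\qquad x_1^2\le4$$
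has the solution $x=(0,148)^\top$. Lift it with equal weights, so that $X\in\mathbb R^{2\times q}$ for any $q\ge2$ and $G=XX^\top$. Start from a full-rank $X$ with
$$G=\begin{pmatrix}4&-7\\-7&144\end{pmatrix}.$$
In cyclic order, the left sides just before the three projections are $132$, $608$ and $5184$. The projections scale the corresponding components by $6$, $6$ and $1/36$. One sweep therefore multiplies $X$ by
$$W=\begin{pmatrix}1/36&0\\0&1\end{pmatrix}(I+c_2c_2^\top)(I+c_1c_1^\top)=\begin{pmatrix}7/12&1/6\\-6&0\end{pmatrix}.$$
Direct multiplication gives $WGW^\top=G$. The Gram matrices and the nonzero step lengths repeat forever, so the sum of squared steps grows linearly. Thus Theorem 4.1 is false with equal weights, however many columns are used.

## Appendix B. Applications

In the following cases $\mathcal F$ is a single point, so Corollary 4.2 and Theorem 4.3 concern the true solution.

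- **Graph realization.** Remove translations by restricting (2) to vectors whose entries sum to zero. A framework is universally rigid if all its realizations, in all dimensions, are congruent. This says exactly that $\mathcal F$ is a single point. No infinitesimal rigidity is required.
- **Phase retrieval.** For a fixed signal $x^*\ne0$ and $m\ge Cn$ Gaussian measurements, with $C$ an absolute constant, Candès and Li [5] prove that $\mathcal F=\{x^*x^{*\mathrm H}\}$ with probability $1-O(e^{-cm})$. Condition (N) holds almost surely.
- **Circle equations.** Suppose that spheres of positive radius pass through $x^*$ and that their centers lie in no common hyperplane. After homogenization, write $G=\begin{pmatrix}Z&y\\y^\top&1\end{pmatrix}$. The relaxed equations force $y=x^*$ and $\operatorname{tr}Z=\|x^*\|^2$. Since $Z\succeq yy^\top$, this gives $Z=x^*x^{*\top}$.

For any graph, rigid or not, there is also an explicit rate. Suppose that some realization has $\sum_j\|x_j\|^2\le N\Lambda^2$. Run Algorithm 2 with $n=N$, $G^0=\Lambda^2I$, $\omega=1$ and uniformly random edges. For an edge (2) with $p=\operatorname{tr}(AG)$,
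$$\delta(G)=b\log(b/p)-b+p\ge(\sqrt b-\sqrt p)^2 .$$
Let $L^k_{jl}$ be the length of edge $(j,l)$ at step $k$. Then (5) gives
$$\frac1T\sum_{k<T}\mathbb E\Big[\frac1m\sum_{(j,l)}\big(L^k_{jl}-\ell_{jl}\big)^2\Big]\le\frac{2N\Lambda^2\log(eN)}{T}.$$
Thus $O(N\Lambda^2\varepsilon^{-2}\log N)$ two-point steps make the expected mean squared edge error of a uniformly chosen iterate at most $\varepsilon^2$, whatever the number of edges.

## References

1. W.-J. Zeng and J. Ye. Successive projection for solving systems of nonlinear equations/inequalities. arXiv preprint, 2020.
2. D. K. Agrafiotis. Stochastic proximity embedding. *J. Comput. Chem.* 24, 2003.
3. J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Proc. 17th Allerton Conference*, 1979.
4. A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Program.* 109, 2007.
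5. E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* 14, 2014.
6. L. M. Bregman. The method of successive projection for finding a common point of convex sets. *Soviet Math. Dokl.* 6, 1965.
7. A. S. Lewis and J. Malick. Alternating projections on manifolds. *Math. Oper. Res.* 33, 2008.
8. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Transversality and alternating projections for nonconvex sets. *Found. Comput. Math.* 15, 2015.
9. D. Noll and A. Rondepierre. On local convergence of the method of alternating projections. *Found. Comput. Math.* 16, 2016.
10. Y. S. Tan and R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *J. Mach. Learn. Res.* 24, 2023.
11. S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.
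12. N. Boumal, V. Voroninski and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.
13. P.-W. Wang, W.-C. Chang and J. Z. Kolter. The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476.
14. M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo and N. D. Vanli. Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. arXiv:1807.04428.
15. K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.* 6, 2005.
16. B. Kulis, M. A. Sustik and I. S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *J. Mach. Learn. Res.* 10, 2009.
17. Y. Carmon, J. C. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. arXiv:1903.02675.
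18. *Nearly optimal online PCA with linear memory.* arXiv:2612.21107.
19. D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.* 352, 2017.
20. H. Kosaki. Relative entropy of states: a variational expression. *J. Operator Theory* 16, 1986.
21. *Linear regret for Oja's algorithm under oblivious rank-one rewards.* arXiv:2612.14446.
22. J. J. Moré. Generalizations of the trust region problem. *Optim. Methods Softw.* 2, 1993.
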